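# A short proof of the convergence of simplex gradients at points of strict differentiability

Claude

*Autonomous unpublished manuscript*

Custódio, Dennis and Vicente studied simplex gradients along a refining subsequence of a direct search method. For shrinking, uniformly poised sample sets of bounded size with at least $n+1$ points in $\mathbb{R}^n$, they proved that a subsequence of these gradients tends to the gradient at the limit point, provided the function is strictly differentiable there. Their proof rests on Clarke's subdifferential calculus. We give a proof that consists of subtracting a linear function and moving parallel to the coordinate axes. It uses no subdifferentials, no mean-value theorem and no compactness, and it yields convergence of the whole sequence. An example shows that the bound on the size of the sample sets cannot be omitted.

*Keywords:* derivative-free optimization; simplex gradients; poisedness; strict differentiability; direct search.

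## 1. Introduction

Direct search methods minimize a function $f\colon\mathbb{R}^n\to\mathbb{R}$ by comparing its values at trial points. Two of them, generalized pattern search and mesh adaptive direct search, have a convergence theory for nonsmooth functions (Audet & Dennis, 2002, 2006). The sampled values can be fitted by a linear model, whose gradient is called a simplex gradient, and Custódio & Vicente (2007) used this vector to decide which trial points to visit first. Our goal is a simpler proof of the main result of Custódio *et al.* (2008), their Theorem 3.5. It says that, under the sampling conditions recalled in Section 3, determined or overdetermined simplex gradients have $\nabla f(x_*)$ as a limit point when $f$ is strictly differentiable at the limit $x_*$ of the base points.

For functions with a Lipschitz continuous gradient, the error in a simplex gradient is estimated by subtracting the linear part of $f$ and bounding the remainder at the sample points (Kelley, 1999; Conn *et al.*, 2008). For strictly differentiable functions, Custódio *et al.* (2008) first extract a convergent subsequence by means of a boundedness lemma. They then express each remainder through the nonsmooth mean-value theorem. To show that the remainders are small, they use three further facts from Clarke (1983): the subdifferential is locally bounded, has a closed graph, and is a singleton at $x_*$.

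We know of no other published proof, but a second one can be assembled from the literature. The directional definition of strict differentiability used in the theorem is equivalent to the uniform definition of Peano and Severi (see Dolecki & Greco, 2010, for its history), and the latter bounds the remainders at once. Yan (2025) argues in a similar way for secant planes in two variables at a fixed base point, where ordinary differentiability suffices. This route leaves the analytic work inside the equivalence, whose usual proof combines Lipschitz continuity with compactness of a set of directions (Clarke, 1983, Proposition 2.2.1).

The proof given here needs neither the subdifferential calculus nor this equivalence. It applies the definition in the $n$ coordinate directions only, and does not use the Lipschitz hypothesis. Both of its ingredients are classical. Subtracting the linear part is the device of the smooth theory, and is also present in the original proof. Changing one coordinate at a time is the textbook way to pass from partial to total derivatives, and it is known to work for strict derivatives (see Nijenhuis, 1974, where they are called strong). Our contribution is the observation that these two steps make up the entire proof.

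Section 2 collects the linear algebra. Section 3 describes the sample sets, recalls the Lipschitz continuous case and proves the main theorem. The hypotheses are examined in Section 4, and Section 5 contains final remarks.

## 2. Simplex gradients

Unless indicated otherwise, norms are Euclidean, and $e_1,\ldots,e_n$ are the coordinate vectors. To a sample set $Y=\{x,y^1,\ldots,y^q\}$ with base point $x$ we associate

$$S=[\,y^1-x\ \cdots\ y^q-x\,],\qquad \delta=[\,f(y^1)-f(x)\ \cdots\ f(y^q)-f(x)\,]^{\mathrm T},\qquad \Delta=\max_i\|y^i-x\|.$$

Suppose that $S$ has full rank, and let $U\Sigma V^{\mathrm T}$ be the reduced singular value decomposition of $S^{\mathrm T}/\Delta$. As in Custódio *et al.* (2008), the set $Y$ is called *$\Lambda$-poised* if $\|\Sigma^{-1}\|\leqslant\Lambda$, and the *simplex gradient* is

$$\nabla_s f(x)=V\Sigma^{-1}U^{\mathrm T}\delta/\Delta. \tag{2.1}$$

This vector solves $S^{\mathrm T}\nabla_s f(x)=\delta$ when $q\leqslant n$, and equals the least squares solution $(SS^{\mathrm T})^{-1}S\delta$ when $q\geqslant n$.

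We need two consequences of (2.1). First, $U$ and $V$ have orthonormal columns, so on a $\Lambda$-poised set

$$\|\nabla_s f(x)\|\leqslant\Lambda\sqrt q\,\max_i\frac{|f(y^i)-f(x)|}{\Delta}. \tag{2.2}$$

Secondly, subtracting $\ell(u)=g^{\mathrm T}u$ from $f$ subtracts $S^{\mathrm T}g$ from $\delta$, and hence $VV^{\mathrm T}g$ from (2.1). If $q\geqslant n$, then $V$ is square and $VV^{\mathrm T}=I$. Thus

$$\nabla_s(f-\ell)(x)=\nabla_s f(x)-g\qquad(q\geqslant n). \tag{2.3}$$

## 3. Simplex gradients of nonsmooth functions on shrinking sample sets

Consider sample sets $Y_k=\{x_k,y_k^1,\ldots,y_k^{q_k}\}$, where $k$ runs through an infinite index set $\mathcal K$. The quantities of Section 2 now carry a subscript $k$. We assume that, for some point $x_*$ and constants $\Lambda$ and $m$,

$$x_k\to x_*,\qquad \Delta_k\to0,\qquad Y_k\text{ is }\Lambda\text{-poised},\qquad q_k\leqslant m. \tag{3.1}$$

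This includes the setting of Custódio *et al.* (2008, Section 3). There, $\{x_k\}_{k\in\mathcal K}$ is a convergent *refining subsequence*: the step sizes $\alpha_k$ tend to zero, and no point $x_k+\alpha_kd$ with $d$ in a positive spanning set $D_k$ has a lower function value than $x_k$. The sample points are $x_k+\alpha_kd$ with $d\in E_k\subseteq D_k$, and our $q_k$ is their $|\mathcal Z_k|$. Their standing assumptions that the poll steps $\alpha_k\|d_k\|$ tend to zero and that $|D_k|$ is bounded give the second and fourth conditions in (3.1).

If $f$ is Lipschitz continuous near $x_*$, its Clarke directional derivative is

$$f^\circ(x_*;v)=\limsup_{x\to x_*,\ t\downarrow0}\frac{f(x+tv)-f(x)}{t}.$$

Such a function is *strictly differentiable* at $x_*$, with gradient $\nabla f(x_*)$, if

$$\lim_{x\to x_*,\ t\downarrow0}\frac{f(x+tv)-f(x)}{t}=\nabla f(x_*)^{\mathrm T}v\qquad\text{for all }v\in\mathbb{R}^n. \tag{3.2}$$

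As usual, $x=x_*$ is allowed in these limits.

### 3.1 *The Lipschitz continuous case*

For completeness, we first combine Lemma 3.1 and Theorems 3.2 and 3.3 of Custódio *et al.* (2008) in one statement. The argument is a condensed form of theirs, and the main theorem does not depend on it.

PROPOSITION 3.1 Assume (3.1), and let $f$ be Lipschitz continuous near $x_*$. Then $\{\nabla_s f(x_k)\}_{k\in\mathcal K}$ is bounded. Let $g_*$ be its limit along any convergent subsequence, indexed by $\mathcal L\subseteq\mathcal K$. Let $y_k\in Y_k\setminus\{x_k\}$ and $t_k=\|y_k-x_k\|$, and suppose that $(y_k-x_k)/t_k\to v$. Then

$$f^\circ(x_*;v)\geqslant g_*^{\mathrm T}v+\limsup_{k\in\mathcal L}\frac{\rho_k}{t_k},$$

where $\rho_k=f(y_k)-f(x_k)-\nabla_s f(x_k)^{\mathrm T}(y_k-x_k)$ is the residual of the linear model at $y_k$, which is zero when $q_k\leqslant n$.

*Proof.* Let $\gamma$ be a Lipschitz constant near $x_*$. For large $k$, (2.2) gives $\|\nabla_s f(x_k)\|\leqslant\Lambda\sqrt m\,\gamma$. Since $\|x_k+t_kv-y_k\|=o(t_k)$, we have, along $\mathcal L$,

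$$\frac{f(x_k+t_kv)-f(x_k)}{t_k}=\frac{f(y_k)-f(x_k)}{t_k}+o(1)=g_*^{\mathrm T}v+\frac{\rho_k}{t_k}+o(1).$$

The upper limit of the left-hand side is at most $f^\circ(x_*;v)$. $\square$

### 3.2 *The strictly differentiable case*

We now come to the main theorem. Its proof uses only (2.2), (2.3) and the triangle inequality.

THEOREM 3.2 Assume (3.1), with $q_k\geqslant n$ for all $k\in\mathcal K$. Suppose that $g\in\mathbb{R}^n$ satisfies

$$\lim_{x\to x_*,\ t\downarrow0}\frac{f(x+te_j)-f(x)}{t}=g_j,\qquad j=1,\ldots,n. \tag{3.3}$$

Then $\nabla_s f(x_k)\to g$ along $\mathcal K$. In particular, if $f$ is strictly differentiable at $x_*$, then

$$\lim_{k\to\infty,\ k\in\mathcal K}\nabla_s f(x_k)=\nabla f(x_*).$$

*Proof.* By (2.3), we may subtract a linear function from $f$ and assume that $g=0$. Fix $\epsilon>0$. By (3.3), there is a cube $Q=x_*+[-r,r]^n$, with $r>0$, such that

$$|f(u)-f(w)|\leqslant\epsilon\|u-w\|\quad\text{whenever }u,w\in Q\text{ differ in only one coordinate}.$$

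(In (3.3), take for $x$ the point at which that coordinate is smaller.)

For large $k$, the set $Y_k$ lies in $Q$. Go from $x_k$ to $y_k^i$ by replacing one coordinate at a time. This takes at most $n$ steps, all within $Q$ and each of length at most $\Delta_k$. Hence $|f(y_k^i)-f(x_k)|\leqslant n\epsilon\Delta_k$ for every $i$, and (2.2) gives

$$\|\nabla_s f(x_k)\|\leqslant\Lambda\sqrt m\,n\epsilon .$$

Since $\epsilon$ was arbitrary, $\nabla_s f(x_k)\to0$. The last assertion follows by taking $v=e_j$ in (3.2). $\square$

This proves Theorem 3.5 of Custódio *et al.* (2008), with all of $\mathcal K$ in place of a subsequence. It also gives their Corollary 3.4, with no need for $q_k$ to be constant or for the normalized directions to converge. Indeed, in the strictly differentiable case the only limit point is $g_*=\nabla f(x_*)$, so (3.2) yields $f^\circ(x_*;v)=f'(x_*;v)=g_*^{\mathrm T}v$ for every $v$, where $f'$ is the one-sided directional derivative.

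## 4. The role of the hypotheses

Condition (3.3) is necessary if the conclusion is to hold for all admissible sample sets. The sets $\{x_k,x_k+t_ke_1,\ldots,x_k+t_ke_n\}$ are $1$-poised, and the components of their simplex gradients are the quotients in (3.3). The theorem thus says that convergence on all shrinking coordinate simplices implies convergence on all sequences satisfying (3.1) with $q_k\geqslant n$.

We do not claim a larger class of functions than that of the original theorem. The path used in the proof gives $|f(y)-f(x)-g^{\mathrm T}(y-x)|\leqslant n\epsilon\|y-x\|$ for all $x,y\in Q$. This recovers the known fact that (3.3) is equivalent to strict differentiability.

The bound on $q_k$ is a standing assumption in Custódio *et al.* (2008) and is not repeated in the statement of their Theorem 3.5. It cannot be removed, even for a quadratic function and a refining subsequence.

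EXAMPLE 4.1 Let $f(u)=u_1^2$ on $\mathbb{R}^2$. For $k\geqslant2$, take $x_k=0$ and $\alpha_k=1/k$, choose a set $C_k$ of $k^2$ distinct numbers in $[1/k,2/k]$, and put

$$E_k=\{(\pm1,c)^{\mathrm T}\colon c\in C_k\},\qquad D_k=E_k\cup\{-e_2\}.$$

Each $D_k$ spans $\mathbb{R}^2$ positively and the origin minimizes $f$, so $\{x_k\}$ is a refining subsequence. For $Y_k=\{0\}\cup\alpha_kE_k$, with sums taken over $c\in C_k$, we have

$$S_kS_k^{\mathrm T}=2\alpha_k^2\begin{bmatrix}k^2&0\\0&\sum c^2\end{bmatrix},\qquad S_k\delta_k=2\alpha_k^3\begin{bmatrix}0\\ \sum c\end{bmatrix},\qquad \Delta_k^2\leqslant2\alpha_k^2.$$

Thus $\Delta_k\to0$, and every $Y_k$ is $1$-poised because $\sum c^2\geqslant1$. However, $\sum c^2\leqslant(2/k)\sum c$, so the second component of $\nabla_s f(x_k)$ is

$$\alpha_k\frac{\sum c}{\sum c^2}\geqslant\frac12 .$$

No subsequence of the simplex gradients tends to $\nabla f(0)=0$.

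## 5. Concluding remarks

On shrinking $\Lambda$-poised sample sets of bounded size with at least $n+1$ points, the convergence of simplex gradients at a point of strict differentiability follows from the $n$ coordinate limits in the definition. Neither nonsmooth calculus nor any further property of the algorithm enters the proof. Theorem 3.2 therefore also covers sample sets assembled from earlier function evaluations, as in Custódio & Vicente (2007), whenever they satisfy (3.1) and $q_k\geqslant n$.

## References

AUDET, C. & DENNIS JR, J. E. (2002) Analysis of generalized pattern searches. *SIAM J. Optim.*, **13**, 889–903.

AUDET, C. & DENNIS JR, J. E. (2006) Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*, **17**, 188–217.

CLARKE, F. H. (1983) *Optimization and Nonsmooth Analysis*. New York: John Wiley.

CONN, A. R., SCHEINBERG, K. & VICENTE, L. N. (2008) Geometry of sample sets in derivative-free optimization: polynomial regression and underdetermined interpolation. *IMA J. Numer. Anal.*, **28**, 721–748.

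CUSTÓDIO, A. L., DENNIS JR, J. E. & VICENTE, L. N. (2008) Using simplex gradients of nonsmooth functions in direct search methods. *IMA J. Numer. Anal.*, **28**, 770–784.

CUSTÓDIO, A. L. & VICENTE, L. N. (2007) Using sampling and simplex derivatives in pattern search methods. *SIAM J. Optim.*, **18**, 537–555.

DOLECKI, S. & GRECO, G. H. (2010) Tangency vis-à-vis differentiability by Peano, Severi and Guareschi. arXiv:1003.1332.

KELLEY, C. T. (1999) *Iterative Methods for Optimization*. Philadelphia, PA: SIAM.

NIJENHUIS, A. (1974) Strong derivatives and inverse mappings. *Amer. Math. Monthly*, **81**, 969–980.

YAN, Z. (2025) When tangent plane = limit of secant plane. arXiv:2502.10484.
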